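# A Staircase of Phase Transitions for Adjacency and Non-Backtracking Embeddings of Scale-Free Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study node classification in the dense-sparse graph model of Ruiz, Huang and Villar, with $K$ random, degree-balanced communities and power-law degrees of exponent between 2 and 3. We consider the embedding by the $K$ leading eigenvectors of the non-backtracking matrix. We also treat the adjacency matrix, under an eigenvalue separation condition that always holds for exponents below 5/2. Away from an explicit sequence of sparsity thresholds, we find the limiting distribution of the embedding when degrees grow polynomially. Past the first threshold, every classifier of bounded complexity mislabels a positive fraction of the nodes. For two symmetric communities, we compute the error of the sign rule in closed form. At degrees $N^{o(1)}$, no classifier of bounded complexity beats guessing. In contrast, for two symmetric communities, under the separation condition and above a polylogarithmic degree, a width-one graph neural network with a random input recovers the partition exactly.

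## 1. Introduction

Spectral embeddings (SEs) and graph neural networks (GNNs) are two standard ways of turning a graph into node features. Ruiz, Huang and Villar [1] introduced a random graph model with a sparsity parameter $\gamma$ in order to compare them. They argued that SEs deteriorate as $\gamma$ grows and that GNNs do not. Their results are an upper bound on the distance between eigenvectors and kernel eigenfunctions, and an interpolation theorem for graph filters. Neither determines how many nodes a method misclassifies.

In this paper we answer that question for scale-free kernels. The error of the SE does not grow gradually with sparsity. It is constant between explicit thresholds and jumps at each of them (Thms. 1 and 3), and it reaches chance level at subpolynomial degrees (Thm. 2). This holds for the non-backtracking matrix at every degree exponent in $(2,3)$. It holds for the adjacency matrix in a range where its leading eigenvectors do converge in $\ell^2$ to the kernel eigenfunctions. In that range, for two symmetric communities and degrees above a power of $\log N$, a GNN that sees only the graph and random noise makes no mistakes (Thm. 4).

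The reason for the failure is that an eigenvector entry is a weighted vote among the neighbors of a node. In a scale-free graph the weights have infinite mean, so a few neighbors decide the vote however large the degree is. The same happens at each step on the way to the dense core of the graph. The error is a function of the number of these steps.

**Related work.** Sufficient conditions for the consistency of adjacency SEs under degree correction are given in [2, 3], and the consistent phase of Thm. 1 is a result of that kind. Entrywise expansions and exact error exponents are known for homogeneous block models [4, 5]. Spectral methods can also miss the exact recovery threshold in censored models [6].

The usual explanation for the failure of adjacency eigenvectors is localization on hubs [7, 8]. The non-backtracking matrix was introduced to remove it [9], and it succeeds down to the Kesten–Stigum threshold when the degree weights are bounded [10, 11]. Localization of its Perron vector on dense subgraphs is studied in [12]. The failure proved here occurs although the leading eigenvalues are the informative ones and are well separated from the rest. To our knowledge, neither this failure nor its exact size was known. Degree normalization is known to help on heterogeneous graphs [8, 13, 14], and our lower bounds do not apply to normalized operators. Message passing on sparse graphs with informative features is analyzed in [15].

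The proofs borrow leave-out arguments [4], the growth and coalescence behavior of infinite-mean branching processes [16, 17], Lamperti's computation for ratios of stable variables [18], and the layered picture of a scale-free core [19].

## 2. Preliminary Definitions

A graph on $\{1,\dots,N\}$ has adjacency matrix $A$. Node $i$ has a label $y_i\in\{1,\dots,K\}$ and possibly a feature vector $x_i\in\mathbb R^D$. Limits are taken as $N\to\infty$, and w.h.p. means with probability tending to one.

### 2.1. Spectral Embeddings and Classifiers

The *adjacency embedding* is the matrix $V\in\mathbb R^{N\times K}$ of eigenvectors of $A$ for its $K$ eigenvalues of largest modulus. The non-backtracking matrix acts on directed edges by
$$(Q\psi)(i\to j)=\sum_{l\sim j,\ l\ne i}\psi(j\to l).$$
The *non-backtracking embedding* has columns $v_i=\sum_{j\sim i}\psi(i\to j)$, where $\psi$ ranges over the $K$ leading eigenvectors of $Q$. We will see that these are real w.h.p. In both cases $V_i$ is the row of node $i$.

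**Definition 1 (Classifiers of bounded complexity).** The class $\mathcal H_s$ consists of the maps $h:\mathbb R^K\times\mathbb R^D\to\{1,\dots,K\}$ that are determined by the signs of $s$ polynomials of degree at most $s$. The error of $h$ is
$$\operatorname{err}(h)=N^{-1}\#\{i:h(V_i,x_i)\neq y_i\}.$$

For suitable $s$, this class contains linear classifiers, ReLU networks of any fixed size, and nearest-center rules applied after row normalization or after taking the ratios of [3]. It also covers such classifiers on the feature-aware embedding of [1]. Our lower bounds allow $h$ to be chosen with knowledge of all the labels, so some bound on complexity is necessary.

### 2.2. Graph Neural Networks

We use the architecture of [1] with one feature per layer:
$$x^{(\ell)}=\sigma\Big(\sum_j h_{\ell j}A^jx^{(\ell-1)}\Big),\qquad \sigma(z)=\operatorname{sign}(z)\min\{1,(|z|-1)_+\}.\tag{1}$$
The nonlinearity $\sigma$ is a linear combination of four ReLUs.

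## 3. Main Results

### 3.1. A Scale-Free Model for Dense and Sparse Graphs

Fix $\alpha\in(1/2,1)$ and set $\kappa=(1-\alpha)/\alpha\in(0,1)$. Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric invertible $K\times K$ matrix $B$ with positive entries. We assume *degree balance*: the matrix $P_{ab}=B_{ab}\pi_b$ is stochastic. Fix $0<p\le 1/\max B_{ab}$.

**Definition 2 (Scale-free dense-sparse model).** Let $\theta_i=(1+i\gamma)^{-\alpha}$. The labels are i.i.d. with law $\pi$. Given the labels, edges and features are independent,
$$A_{ij}\sim\operatorname{Ber}(p\,\theta_i\theta_jB_{y_iy_j})\qquad(i<j),$$
and $x_i$ has a fixed law depending only on $y_i$.

This is the degree-corrected kernel of [1, Def. 3] with degree function $(1+|u|)^{-\alpha}$, sampled on a grid of spacing $\gamma$. The one change is that labels are drawn at random instead of being read from the sign of $u$. The kernel is in $L^2$, and the degree exponent is $1+1/\alpha\in(2,3)$.

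The minimum and the average expected degree are both of order $d=p\theta_N\|\theta\|_1$. Throughout we assume that
$$\gamma\to0,\qquad \theta_N=\gamma^{\,t+o(1)}\ \text{ for some }t>0,\qquad \liminf d>0 .$$
Larger $t$ means a sparser graph:
$$d=N^{\frac{1-(1-\kappa)t}{1+t/\alpha}+o(1)}.$$
Define the thresholds
$$t_0=0,\qquad t_k=1+\kappa+\dots+\kappa^{k-1},\qquad t_\infty=\frac1{1-\kappa}.$$
Then $t\le t_\infty$, with equality exactly when $d=N^{o(1)}$.

For the adjacency matrix we need the *separation condition* $\kappa t<1$. It says that the kernel eigenvalues exceed the square root of the maximum degree by a power of $N$. It holds for every $t\le t_\infty$ when $\alpha>2/3$, that is, for degree exponents below 5/2.

### 3.2. Limitations of Spectral Embeddings

Let $X_{j,a}$ be independent positive stable variables with $\mathbb Ee^{-sX}=e^{-s^\kappa}$. Independently, let $y\sim\pi$ and let $U$ be uniform on $(0,1)$. Define row vectors in $\mathbb R^K$ by
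$$\Psi_{0,a}=U^{-\alpha}\mathbf 1\{a=y\},\qquad \Psi_{j+1,a}=(\Psi_jP)_a^{1/\kappa}\,X_{j+1,a}.\tag{2}$$
Let $x$ be a feature vector drawn given $y$. Write $e_k$ for the Bayes error of predicting $y$ from $(\Psi_k,x)$, and $e_\infty$ for the Bayes error from $x$ alone. Without features, $e_\infty=1-\max_a\pi_a$.

We have $0=e_0\le e_1\le e_2\le\dots\le e_\infty$, because (2) is a Markov chain. For $k\geq1$, the vector $\Psi_k$ has a positive density on $(0,\infty)^K$ under every label. Hence $e_1>0$ unless the features determine the label.

**Theorem 1 (Limit of the embedding).** *Let $V$ be the non-backtracking embedding, or the adjacency embedding with $\kappa t<1$. Suppose that $t_k<t<t_{k+1}$. There are random invertible matrices $L_N$ such that the empirical distribution of $(y_i,V_iL_N)$ converges weakly, in probability, to the law of $(y,\Psi_k)$. Moreover, for every fixed $s$,*
$$\min_{h\in\mathcal H_s}\operatorname{err}(h)\ge e_k-o_P(1).$$

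For $k=0$, the largest coordinate of $V_iL_N$ is therefore a consistent linear classifier. Consistency is lost at $t=1$, where the degrees are still of order $N^{(1-\alpha)/(1+\alpha)+o(1)}$.

**Theorem 2 (Chance level).** *Let $V$ be as in Thm. 1, and suppose that $t=t_\infty$, that is, $d=N^{o(1)}$. For every fixed $s$,*
$$\min_{h\in\mathcal H_s}\operatorname{err}(h)\ge e_\infty-o_P(1).$$

In this regime the embedding adds nothing to a node's own features. This is so for bounded degrees and equally for degrees such as $(\log N)^{100}$.

The *symmetric model* has labels $\pm1$, uniform $\pi$, no features, and $B_{ab}=1+\rho ab$ with $0<\rho<1$. Its *sign rule* labels nodes by the sign of the second column of $V$, with the better of the two global signs. In the next statement $\pi$ is the usual constant.

**Theorem 3 (Exact error).** *Consider the symmetric model with $V$ as in Thm. 1. Set*
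$$\varphi_0=\pi/2,\qquad\varphi_{j+1}=\arctan(\rho\tan(\kappa\varphi_j)).$$
*If $t_k<t<t_{k+1}$, the error of the sign rule converges in probability to*
$$\frac12-\frac{\varphi_k}{\pi\kappa^k}.\tag{3}$$
*These values increase strictly from $0$ to $1/2$. If $\alpha\ge2/3$, then (3) equals $e_k$, so no classifier of bounded complexity does better.*

### 3.3. Exact Recovery by Graph Neural Networks

**Theorem 4 (Exact recovery from noise).** *Consider the symmetric model with $\kappa t<1$. There is a constant $C_0$ such that the following holds if $d\ge(\log N)^{C_0}$. There is a GNN (1) with deterministic weights, a bounded number of taps per layer, and $O(1+\log(\log N/\log d))$ layers, whose output on a standard Gaussian input is $y$ or $-y$ w.h.p.*

The depth is bounded when $t<t_\infty$. For $\alpha>2/3$ and $(\log N)^{C_0}\le d= N^{o(1)}$, the separation is complete: both SEs mislabel half of the nodes, and the GNN mislabels none. The first filter of this GNN only extracts the second eigenvector. The gain comes from the nonlinearity, which caps the weight of each vote.

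## 4. An Example and the Scope of the Results

Table 1 evaluates (3). It is not a simulation.

**Table 1.** Limiting errors for $\alpha=3/4$, $\rho=1/2$ and $d=N^{\delta+o(1)}$. The last GNN entry requires $d\ge(\log N)^{C_0}$.

| $\delta$ | $(\frac17,1)$ | $(\frac1{25},\frac17)$ | $(\frac1{79},\frac1{25})$ | $(\frac1{241},\frac1{79})$ | $0$ |
|---|---|---|---|---|---|
| Either SE | 0 | 0.232 | 0.366 | 0.433 | 0.5 |
| GNN | 0 | 0 | 0 | 0 | 0 |

We do not treat the threshold values $t=t_k$, embeddings with more than $K$ eigenvectors, or degree-normalized operators. We also do not treat $\alpha\ge1$, which includes the kernel used in the experiments of [1]. At bounded degree the number of steps to the core is of order $\log\log N$, so the convergence in Thm. 2 should be expected to be slow.

## 5. Appendix

### 5.1. Notation and Known Results

Constants $c,C>0$ may change from line to line. For vectors in $\mathbb R^K$, $|\cdot|$ is the $\ell^1$ norm. Put
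$$m=1/\gamma,\qquad M=\theta_N^{-\kappa},\qquad \Lambda=p\|\theta\|^2 .$$
Comparing sums with integrals gives
$$\|\theta\|^2\asymp m,\qquad \|\theta\|_1\asymp mM,\qquad \log m\asymp\log M\asymp\log N.$$
Let $f_a=(\theta_i\mathbf 1\{y_i=a\})_i$. Then $\|f_a\|^2=\pi_a\|\theta\|^2(1+O_P(m^{-1/2}))$. The matrix $\bar A=p\sum_{a,b}B_{ab}f_af_b^\top$ agrees with $\mathbb E[A\mid y]$ off the diagonal. It has $K$ nonzero eigenvalues, which after division by $\Lambda$ converge to those of $P$.

Let $\nu(j)=\theta_j/\|\theta\|_1$, and let $W$ be Pareto, with $\mathbb P(W>w)=w^{-\kappa}$ for $w\ge1$. An index $j\sim\nu$ can be coupled with $W$ so that
$$\theta_j=(1+O(\gamma))\,\theta_NW\quad\text{except with probability }O(1/M).\tag{4}$$
To see this, draw $u\in(0,1+N\gamma]$ with density proportional to $u^{-\alpha}$, set $W=u^{-\alpha}/\theta_N$, and round $u$ up to the grid $1+j\gamma$. The interval $(0,1]$ has mass $1/M$, and the rounded law is within $O(1/M)$ of $\nu$ in total variation.

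We use the following known facts.

* **(F1)** [20] If edges are independent and expected degrees are at most $\Delta$, where $\Delta\ge\log N$, then $\|A-\mathbb EA\|\le C\sqrt{\Delta\log N}$ w.h.p.
* **(F2)** [21] For i.i.d. copies of $W$, the sum $n^{-1/\kappa}\sum_{i\le n}W_i$ converges in law to $c_*X$ for a constant $c_*>0$. It exceeds $w$ with probability at most $Cw^{-\kappa}$.
* **(F3)** [22] Inside a fixed ball of $\mathbb R^K$, the points within distance $\zeta\le1$ of the zero set of a nonzero polynomial of degree at most $s$ have volume $O(\zeta)$, uniformly in the polynomial.
* **(F4)** [23] A family of sets defined by a fixed first-order formula in polynomial inequalities, with real parameters, has finite VC dimension. Frequencies in $n$ i.i.d. samples therefore approximate probabilities within $O_P(n^{-1/2})$, uniformly over the family and the sampling law.
* **(F5)** [24] If $\kappa\le1/2$, then $\log X$ has a log-concave density.

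### 5.2. The Neighborhood of a Typical Node

Let $o$ be a uniform node and $S_j$ its sphere of radius $j$. Let $Z_j=|S_j|$, and let $Z_{j,a}$ count the nodes of $S_j$ with label $a$. The *census* $\Theta_j\in\mathbb R^K$ is the row vector
$$\Theta_{j,a}=\sum_{u\in S_j,\ y_u=a}\theta_u .$$
We explore up to a radius $r$. If $t_k<t<t_{k+1}$, set $r=k$. If $t=t_\infty$, let $r$ be the first $j$ with $Z_j=0$ or $Z_j>M_0:=M\gamma^\kappa$. In the latter case $\log M_0\asymp\log N$. Let $\mathcal U$ be the ball of radius $r$.

We use the same notation for the following random tree $\mathcal T$. The root has a uniform mark in $\{1,\dots,N\}$. A vertex with mark $i$ has weight $\theta_i$ and $\operatorname{Poisson}(p\|\theta\|_1\theta_i)$ children, whose marks are i.i.d. with law $\nu$. Independently of the marks, labels follow the Markov chain $P$ down the tree, starting from $\pi$.

**Lemma 1.** *The following hold in $\mathcal T$.*

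*(a) For some $\varepsilon=\varepsilon_N\to0$, w.h.p.*
$$r\le\log N,\quad |\mathcal U|\le M,\quad \sum_{j<r}|\Theta_j|\le\varepsilon\gamma,\quad\text{and either }Z_r=0\text{ or }\frac\gamma\varepsilon\le|\Theta_r|\le\varepsilon.\tag{5}$$

*(b) On $\{r\ge1,\,Z_r>0\}$, w.h.p. $Z_{r,a}\ge cZ_r$ for all $a$, and*
$$\Theta_{r,a}=c_*(Z_{r,a}/M)^{1/\kappa}(X_a+o_P(1)).\tag{6}$$
*Here the $X_a$ are i.i.d. stable, and independent of $r$, $y_o$ and the counts.*

*(c) If $t_k<t<t_{k+1}$, then $(y_o,\Theta_k/a_k)$ converges in law to $(y,\Psi_k)$ for some deterministic $a_k$.*

*(d) Let $t=t_\infty$. For each $\eta>0$, the radius $r$ lies in a deterministic set of $O_\eta(1)$ integers with probability at least $1-\eta$. For each fixed $l\ge1$, on $\{Z_r>0\}$, there is a vertex $J\in S_l$, chosen without reference to labels, whose descendants in $S_r$ have census $\Theta_r+o_P(|\Theta_r|)$.*

*Proof.* The marks in a generation are i.i.d. given the earlier generations and its own size and labels. Each label has conditional probability at least $\min P_{ab}$. By (4) and (F2), the conclusions of (b) therefore hold at any generation with $1\ll Z_j\ll M$. This includes the random generation $r$, which is determined by generation sizes. Also, given the first $j$ generations, the $Z_{j+1,a}$ are independent Poisson variables with means $p\|\theta\|_1(\Theta_jP)_a$.

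*The case $t_k<t<t_{k+1}$.* Set $a_0=\theta_N$ and $a_{j+1}=c_*(p\|\theta\|_1a_j/M)^{1/\kappa}$. Then
$$a_j=\gamma^{(t-t_j)/\kappa^j+o(1)}.$$
The exponent decreases in $j$. It exceeds $1$ for $j<k$ and lies in $(0,1)$ for $j=k$. Since $\|\theta\|_1a_0\asymp d\to\infty$, we get $1\ll\|\theta\|_1a_j\ll M$ for $j<k$. Induction on $j$ now gives $(y_o,\Theta_j/a_j)\Rightarrow(y,\Psi_j)$ for $j\le k$. This proves (a)–(c).

*The case $t=t_\infty$: growth.* Given $Z_j=n$ with $j\ge1$ and $n_0\le n\le M_0$, we have
$$|\log Z_{j+1}-\kappa^{-1}\log n-\log d|\le\sqrt{\log n}\tag{7}$$
except with probability $Ce^{-\kappa\sqrt{\log n}}+Cn/M$. This follows from (4) and Poisson concentration, using (F2) for the upper bound and the largest of the $n$ weights for the lower bound.

Let $j_0$ be the first $j\ge1$ with $Z_j=0$ or $Z_j\ge n_0$. It is tight because $d\ge c$. Put $\ell=1+|\log d|=o(\log N)$. If $Z_{j_0}=0$, the tree has $O_P(1)$ vertices and weight $O_P(\theta_N)=o_P(\gamma)$.

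Otherwise $\log Z_{j_0}=O_P(\ell)$. As long as (7) holds, $\log Z_j$ grows geometrically, so its failure probabilities and relative errors are summable. Thus, with probability close to one for large $n_0$, we have $\log Z_j\asymp\kappa^{-j}\ell$ for $j_0<j\le r$. On $\{Z_r>0\}$ this gives
$$r=\log_{1/\kappa}(\log N/\ell)+O_P(1)\to\infty,\qquad \sum_{j<r}Z_j\le2Z_{r-1}\ \text{ w.h.p.}\tag{8}$$
This proves the first claim of (d).

*Anti-concentration.* Start from any number $n$ of vertices with i.i.d. marks, and let $Z$ count their descendants $j$ generations later. We claim that
$$\mathbb P(w\le Z\le2w)\le16\kappa^j+o(1)\qquad\text{uniformly in }n,\ j\text{ and }1\le w\le M/4.\tag{9}$$
Let $G(z)=\mathbb E_{i\sim\nu}[1-e^{-p\|\theta\|_1\theta_iz}]$ and $G_0(z)=\mathbb E[1-e^{-dWz}]$. A change of variables gives $G_0(sz)\ge s^\kappa G_0(z)$ for $s\le1$. In particular $G_0(z)\ge cz^\kappa$ on $[0,1]$.

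By (4), $G=(1+o(1))G_0$ uniformly on $[1/M,1]$, and $G$ maps this interval into itself. Iterating, for $2/M\le z\le1$,
$$G^{\circ j}(z/2)\ge(1-o(1))2^{-\kappa^j}G^{\circ j}(z).$$
By concavity, the same inequality holds for $1-\mathbb E(1-z)^Z=1-(1-G^{\circ j}(z))^n$. Hence
$$\mathbb E\big[(1-z/2)^Z-(1-z)^Z\big]\le\kappa^j+o(1).$$
For $z=1/(2w)$ and $w\le Z\le2w$, the integrand is at least $1/16$. This proves (9).

By (8) and (9), $Z_{r-1}/M_0\to0$ and $Z_r/M_0\to\infty$ in probability on $\{Z_r>0\}$. So the generations before $r$ contain $o_P(M_0)$ vertices. The non-root weights are i.i.d. in breadth-first order, so these generations have total weight $o_P((M_0/M)^{1/\kappa})=o_P(\gamma)$. It follows that $Z_r=o_P(M)$. Thus (6) applies, and it gives $\gamma\ll|\Theta_r|\ll1$. This proves (a) and (b).

*One ancestor dominates.* For $u\in S_l$, let $\omega_u$ be the fraction of $S_r$ that descends from $u$. Split $S_l$ into two groups by fair coins. The two families are conditionally independent. By (8) and (9), for each fixed $C$, the ratio of their sizes in $S_r$ lies in $[1/C,C]$ with probability $o(1)$.

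On the other hand, if $\max_u\omega_u\le1-\eta$, then $(\sum_u\pm\omega_u)^2$ has mean at most $1-\eta$ over the coins. With probability at least $\eta/2$ it is then at most $1-\eta/2$, which bounds the ratio. So $\max_u\omega_u\to1$ in probability. Let $J$ be the maximizer. The other $o_P(Z_r)$ vertices of $S_r$ have i.i.d. weights, whose sum is $o_P(|\Theta_r|)$ by (F2). ∎

**Lemma 2.** *For fixed $n$, the labeled explorations from $n$ independent uniform nodes can be coupled with $n$ independent copies of $\mathcal T$, stopped at $r$, so that w.h.p. they coincide and the explored nodes span no further edge.*

*Proof.* While the parents have total weight at most $n\varepsilon\gamma$, the number of children with mark $j$ is dominated by a $\operatorname{Poisson}(n\varepsilon\gamma\theta_j)$ variable. By (5), some mark is therefore repeated in the forest with probability $O(\gamma^2\|\theta\|^2+\gamma)+o(1)=o(1)$.

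Fix a labeled forest with distinct marks whose trees satisfy (5). Let $w\le n\varepsilon\gamma$ be the total weight of the generations before the stopping radii. We compare its probabilities in the two models.

The factors for labels and edges agree, since $P_{ab}=B_{ab}\pi_b$. The tree model has one further factor, $e^{-pw\|\theta\|_1}$. In the graph, absent edges inside the forest contribute $e^{O(\varepsilon^2)}$. By degree balance, each outside node $j$ contributes $\exp(-pw\theta_j+O(w^2\theta_j^2))$ after averaging over $y_j$. The ratio of the two probabilities is thus $e^{O(\varepsilon^2)}$, uniformly over such forests. ∎

### 5.3. Eigenvector Entries

We may rescale the columns of $V$ and change basis within an eigenspace.

**Proposition 1.** *Let $V$ be as in Thm. 1, with eigenvalues $\lambda_1,\dots,\lambda_K$. W.h.p. these are real and of order $m$ in modulus. There is a random matrix $\Xi$, not depending on $o$, whose columns satisfy $\Lambda P\xi_i=\lambda_i\xi_i+o_P(m)$, such that $\Xi^\top\operatorname{diag}(\pi)\Xi=I+o_P(1)$ and*
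$$V_o=\big(\Theta_r+o_P(|\Theta_r|)\big)\,\Xi\operatorname{diag}(\lambda_1,\dots,\lambda_K)^{-r}.\tag{10}$$

*Proof.* Condition on $y$ and on the exploration. By Lemma 2, we may assume that $\mathcal U$ spans a tree satisfying (5). The edges from $S_r$ to $\mathcal U^c$ and the edges inside $\mathcal U^c$ are still independent, with their original probabilities.

For $j\notin\mathcal U$, let $b_j$ be the number of neighbors of $j$ in $S_r$. The $b_j$ are independent, and $\operatorname{Var}b_j\le\mathbb Eb_j\le|\Theta_r|\theta_j$. If $Z_r>0$, then $m|\Theta_r|\to\infty$, and the Markov and Chebyshev inequalities give
$$\|b\|^2=O_P(mM),\qquad\langle b,f_a\rangle=\Lambda(\Theta_rP)_a+o_P(m|\Theta_r|).\tag{11}$$
For each matrix we construct $\Xi$ and show that every column $v$, with its $\lambda$ and $\xi$, satisfies
$$v_o=\lambda^{-r}(\Theta_r\xi+o_P(|\Theta_r|)).\tag{12}$$
This implies (10), since $\Xi^{-1}$ is bounded.

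**The adjacency matrix.** The condition $\kappa t<1$ gives $M\le mN^{-c}$. By (F1), $\|A-\bar A\|\le mN^{-c}$ w.h.p. Normalize $\|v\|=\|\theta\|$. The Weyl and Davis–Kahan inequalities give $v=\sum_a\xi_af_a+o(\sqrt m)$ in $\ell^2$, together with the stated properties of $\lambda$ and $\Xi$.

Write $A$ in blocks: $T$ on $\mathcal U$, $A'$ on $\mathcal U^c$, and $F$ between them. With $v=(v_{\mathcal U},v')$,
$$(\lambda-T)v_{\mathcal U}=Fv',\qquad(\lambda-A')v'=F^\top v_{\mathcal U}.$$
Here $\|T\|\le\sqrt{2M}$. If $Z_r=0$, then $F=0$ and $v_o=0$, as required. Assume that $Z_r>0$.

Let $\Pi$ project onto the $K$ leading eigenvectors of $A'$, and restrict each $f_a$ to $\mathcal U^c$. Put $e_j=\sum_a|(\Pi f_a-f_a)_j|$. The norm bound passes to submatrices, so $\|e\|=o(\sqrt m)$ w.h.p. Since $e$ is independent of $b$, we get $\langle b,e\rangle=o_P(m|\Theta_r|)$.

Let $q=\sum_jb_j|v'_j|$. The first block equation gives $\|v_{\mathcal U}\|\le Cq/m$. The second, with $\|F\|\le\|b\|$, gives $\|v'-\Pi v'\|\le C\|b\|q/m^2$. Also $\Pi v'=\sum_a(\xi_a+o(1))\Pi f_a$. Therefore
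$$\sum_jb_j\Big|v'_j-\sum_a\xi_a(f_a)_j\Big|\le \frac{C\|b\|^2}{m^2}\,q+C\langle b,e\rangle+o(1)\langle b,\theta\rangle .$$
As $\|b\|^2=o_P(m^2)$, it follows that $q=O_P(m|\Theta_r|)$ and that the left side is $o_P(m|\Theta_r|)$.

On a tree, the entry $(\lambda-T)^{-1}_{ou}$ for $u\in S_r$ is a product of $r+1$ diagonal resolvent entries of subtrees. Each is $\lambda^{-1}(1+O(N^{-c}))$, and $r\le\log N$. Hence $v_o=\lambda^{-r-1}(\langle b,v'\rangle+o(q))$, and (11) gives (12).

**The non-backtracking matrix.** Fix $0<\omega<\min(t,1/10)$, and put
$$\tau=m^{-\omega},\qquad \mathcal C=\{i:\theta_i\ge\tau\},\qquad\beta=m\tau^{1-\kappa},\qquad\delta=(\beta/m)^{1/2}.$$
Then $\sum_{j\notin\mathcal C}\theta_j^2=O(\beta)$, $|\mathcal C|\le m^{6/5}\le\beta^2$, $1/\beta\le\tau$ and $\delta\le N^{-c}$.

*Step 1: counting walks.* Call a walk $(i_0,\dots,i_l)$ *admissible* if, for $0<h<l$, we have $i_{h+1}=i_{h-1}$ exactly when $i_h\in\mathcal C$. Let $w_l(i)$ be the sum of $\theta_{i_l}$ over admissible walks of length $l$ from $i$ to $\mathcal C$. For fixed $l,n\geq1$, we claim that
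$$\mathbb Ew_l(i)\le C\theta_im\beta^{l-1},\qquad \mathbb Ew_l(i)^n\le C\big((\theta_i\vee\tau)m\beta^{l-1}\big)^n.\tag{13}$$

Group the $n$-tuples of walks according to which positions coincide and which lie in $\mathcal C$. There are boundedly many patterns. An edge $jj'$ has probability at most $\theta_j\theta_{j'}$. So a pattern contributes at most $\theta_i^{\deg i}$ times a product, over its other vertices $u$, of factors $\sum_j\theta_j^{\deg u+\operatorname{end}u}$. Here degrees are taken in the union of the walks, $\operatorname{end}u$ counts the walks ending at $u$, and $j$ ranges over $\mathcal C$ or its complement, as the pattern prescribes.

Give each final position a budget $m$, and each other position $h\ge1$ a budget $\beta$. Order the positions by $h$. We charge the factors as follows.

* An endpoint has factor $O(m)$. Charge it to one of its final positions.
* A vertex outside $\mathcal C$ has degree at least two, so its factor is $O(\beta)$. Charge it to its first position.
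* Any other vertex lies in $\mathcal C$ and has factor at most $\beta^2$. Charge it to its first position and the next position of the same walk.

In the last case, the next position repeats an earlier vertex. That vertex is $i$ or lies outside $\mathcal C$, because an admissible walk that uses an edge inside $\mathcal C$ never leaves that edge. So no position is charged twice.

If the first steps reach $n'$ distinct vertices, then $\deg i\ge n'$, and at least $n-n'$ first positions are uncharged. Each saves a factor $1/\beta\le\tau$. This proves (13). Taking $n$ large and using a union bound, w.h.p.
$$w_l(i)\le N^{o(1)}(\theta_i\vee\tau)\,m\beta^{l-1}\quad\text{for all }i,\tag{14}$$
for each fixed $l$. With both ends free, the same count bounds the expected number of admissible walks of length $l$ by $CN^2\beta^l$.

*Step 2: eigenvalues.* Define $R$ like $Q$, except that $(R\psi)(i\to j)=-\psi(j\to i)$ for $j\in\mathcal C$. Powers of $R$ count admissible walks with signs. Write $|R|$ for the entrywise absolute value. For a large fixed $L$, Step 1 gives $\||R|^L\|_{\infty\to\infty}\le N^4\beta^L\le(\delta m)^L$ w.h.p. Hence
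$$\||R|^l\|_{\infty\to\infty}\le N^L(\delta m)^l\quad\text{for all }l.\tag{15}$$

We have $Q=R+\mathsf J\mathsf S$, where $(\mathsf S\psi)_j=\sum_l\psi(j\to l)$ for $j\in\mathcal C$, and $(\mathsf Jv)(i\to j)=v_j\mathbf 1\{j\in\mathcal C\}$. For $|z|=O(1/m)$, the matrix $I-zR$ is invertible by (15), and
$$\det(I-zQ)=\det(I-zR)\det(I-zH(z)),\qquad H(z)=\mathsf S(I-zR)^{-1}\mathsf J.$$
The power series $H$ has real symmetric coefficients, by reversal of walks. Write $zH(z)=zA_{\mathcal C}+E(z)$, where $A_{\mathcal C}$ is the block of $A$ on $\mathcal C$. Using (14) for short walks and (15) for long ones,
$$\sum_j|E(z)_{ij}|\theta_j\le\delta\theta_i\qquad(i\in\mathcal C).\tag{16}$$
By the Schur test, $\|E(z)\|\le\delta$. By (F1), $\Delta=A_{\mathcal C}-\bar A_{\mathcal C}$ has norm at most $m^{2/3}$.

For a large constant $C_1$, the inverse of $I-zA_{\mathcal C}$ is therefore bounded on the circle $|z|=C_1/m$, and its determinant has $K$ zeros inside. Apply the argument principle to $I-zA_{\mathcal C}-sE(z)$ for $0\le s\le1$. It shows that $Q$ has exactly $K$ eigenvalues with $|\lambda|>m/C_1$. For each of them, with $z=1/\lambda$, the eigenvectors correspond to the solutions of $H(z)v_{\mathcal C}=\lambda v_{\mathcal C}$, through
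$$\psi=zR\psi+z\mathsf Jv_{\mathcal C}.\tag{17}$$

Cauchy's estimate gives $\|H(1/\lambda)-H(1/\lambda')\|\le C\delta|\lambda-\lambda'|$. By symmetry of $H$, solutions with $\lambda\ne\lambda'$ therefore satisfy
$$|v_{\mathcal C}^\top v'_{\mathcal C}|\le C\delta\|v_{\mathcal C}\|\|v'_{\mathcal C}\|.$$
Applying this to a conjugate pair shows that $\lambda$ is real. On the real axis the eigenvalues of $H(1/\lambda)$ are $C\delta$-Lipschitz in $\lambda$. So the order of a zero of $\det(\lambda-H(1/\lambda))$ equals the dimension of the kernel. We thus obtain $K$ real eigenvectors whose vectors $v_{\mathcal C}$ are asymptotically orthogonal.

*Step 3: entries on $\mathcal C$.* Normalize $\|v_{\mathcal C}\|=\|\theta\|$. Then $f:=z\bar A_{\mathcal C}v_{\mathcal C}$ equals $\sum_a\xi_af_a$ on $\mathcal C$, with $\xi$ bounded. With $Y=z\Delta+E(z)$,
$$v_{\mathcal C}=f+Yf+Y^2v_{\mathcal C}.$$
Use the norm $\|g\|_*=\max_{i\in\mathcal C}|g_i|/\theta_i$. Hoeffding's inequality gives $(\Delta f_a)_i=O(\sqrt{m\log N})=o(m\theta_i)$ for all $i\in\mathcal C$. Thus $\|z\Delta f\|_*=o(1)$ and $\|z\Delta\|_*=O(1)$. Moreover,
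$$\|(z\Delta)^2\|_*\le\tau^{-1}|z|^2|\mathcal C|^{1/2}\|\Delta\|\,\|\theta\|=o(1).$$
With (16), this gives $\|Yf\|_*=o(1)$ and $\|Y^2\|_*=o(1)$. Hence
$$v_i=(\xi_{y_i}+o(1))\theta_i\quad\text{uniformly on }\mathcal C.\tag{18}$$
The stated properties of $\lambda$ and $\Xi$ follow. By (14), (15) and (17), we also have $\max|\psi|\le N^{o(1)}$.

*Step 4: the root.* Since $\mathcal U$ spans a tree, the equation $Q\psi=\lambda\psi$ gives exactly
$$v_o=z^r\sum_{u\in S_r}\ \sum_{j\notin\mathcal U,\ j\sim u}\psi(u\to j).$$
This is zero if $Z_r=0$. Otherwise, expand each term by (17). Stop a walk when it is about to use an edge of the tree, or after a large fixed number $L'$ of steps. Four kinds of terms arise.

* Walks of length one give $z\sum_{j\in\mathcal C}b_jv_j$. This equals $\Theta_r\xi+o_P(|\Theta_r|)$, by (11), (18) and the bound $\sum_{j\notin\mathcal C}b_j\theta_j=O_P(\beta|\Theta_r|)$.
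* Longer walks to $\mathcal C$ use only non-tree edges, whose conditional probabilities are at most the original ones. By the first bound in (13), they give $O_P(\delta^2|\Theta_r|)$.
* A walk stopped before a tree edge ends in $S_r$, which has total weight at most one. The count of Step 1, with all budgets equal to $\beta$, bounds the expected number of such walks of length $l$ by $C|\Theta_r|\beta^l$. They give $O_P(N^{o(1)}\delta^2|\Theta_r|)$.
* The remainder is $o(\gamma)$ by (15), if $L'$ is large.

This proves (12). ∎

### 5.4. Proofs of Theorems 1 and 2

For $t_k<t<t_{k+1}$, take $L_N=a_k^{-1}\operatorname{diag}(\lambda_i)^k\,\Xi^{-1}$. By Prop. 1 and Lemmas 1(c) and 2, the values of $(y_o,V_oL_N)$ at two independent uniform nodes converge to two independent copies of $(y,\Psi_k)$. A second moment computation gives the convergence of the empirical distribution.

The lower bound is trivial for $k=0$, so assume $r\ge1$. Fix $\eta>0$, and a deterministic set $I$ of bounded size that contains $r$ with probability at least $1-\eta$. A classifier $h\in\mathcal H_s$ defines classifiers
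$$h_j(\Theta,x)=h(\Theta\,\Xi\operatorname{diag}(\lambda_i)^{-j},x),$$
which also lie in $\mathcal H_s$.

For any family $(h_j)$ in $\mathcal H_s$, call $(j,\Theta,x)$ *unstable* if $h_j(\Theta',x)\ne h_j(\Theta,x)$ for some $\Theta'$ with $|\Theta'-\Theta|\le\zeta|\Theta|$. The point $\Theta=0$ is never unstable. An unstable $\Theta$ lies within $\zeta|\Theta|$ of the zero set of one of at most $s$ nonzero polynomials.

By (6), conditionally on $r$, $y_o$, $x_o$ and the counts, a rescaling of $\Theta_r$ is within $o_P(1)$ of a tight random vector with bounded density. So (F3) gives
$$\lim_{\zeta\to0}\ \limsup_N\ \sup_{(h_j)}\ \mathbb P\big((r,\Theta_r,x_o)\text{ is unstable}\big)=0,\tag{19}$$
where the supremum is over deterministic families. Choose $\zeta$ to make this probability smaller than $\eta$.

Now sample $n$ uniform nodes, with $n$ large and fixed. We make three comparisons.

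1. By (F4), applied conditionally on the graph and its data, $\operatorname{err}(h)$ is close to the error on the sample, uniformly in $h$.
2. By Lemma 2 and (10), w.h.p. each sampled node satisfies $h(V_o,x_o)=h_r(\Theta_r,x_o)$ unless it is unstable. Here the censuses come from $n$ independent trees.
3. By (F4) for these trees, the sample frequencies of error and of instability on $\{r\in I\}$ are close to their probabilities, uniformly over all families.

Consequently, with probability $1-O(\eta)$,
$$\min_h\operatorname{err}(h)\ge\inf_{(h_j)}\mathbb P_{\mathcal T}\big(h_r(\Theta_r,x_o)\ne y_o\big)-O(\eta).\tag{20}$$

If $r=k$, then Lemma 1(c) and (19) let us replace $\Theta_k$ by $a_k\Psi_k$ at a cost $o(1)$. The infimum in (20) is then at least $e_k-o(1)$. Letting $\eta\to0$ proves Thm. 1.

If $t=t_\infty$, then Lemma 1(d) and (19) let us replace $\Theta_r$ by the census of the descendants of $J$. Condition on the unlabeled marked tree, which determines $r$ and $J$. The new census depends on $(y_o,x_o)$ only through $y_J$, and it is zero if $Z_r=0$.

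The label $y_J$ is obtained from $y_o$ by $l$ steps of $P$. Since $P$ is positive, the pair $(y_o,y_J)$ is within $Ce^{-cl}$ of an independent pair in total variation. The infimum in (20) is therefore at least $e_\infty-Ce^{-cl}-o(1)$. Letting $l\to\infty$ and $\eta\to0$ proves Thm. 2. ∎

### 5.5. Proof of Theorem 3

By Prop. 1, $\lambda_2=(\rho+o_P(1))\Lambda$ and $\xi_2=\pm(1,-1)^\top+o_P(1)$. Put
$$R_j=\frac{\Psi_{j,+}-\Psi_{j,-}}{\Psi_{j,+}+\Psi_{j,-}},$$
which is almost surely nonzero. By (10) and Thm. 1, the error of the sign rule, with the global sign aligned to $\xi_2$, converges to $\mathbb P(R_k<0\mid y=+)$.

For positive $c_a$ and $w_a$, stability gives
$$\mathbb E\log\sum_ac_aw_a^{1/\kappa}X_a=\kappa^{-1}\log\sum_ac_a^\kappa w_a+\mathbb E\log X.$$
Both sides are analytic on $\{\operatorname{Re}c_a>0\}$, so the identity holds there. Take $c_\pm=e^{\pm i\varphi}$ and $w=\Psi_jP$, and compare imaginary parts:
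$$\mathbb E[\arctan(R_{j+1}\tan\varphi)\mid\Psi_j]=\kappa^{-1}\arctan(\rho R_j\tan(\kappa\varphi)).$$
Let $\varphi\uparrow\pi/2$ and iterate down to $R_0=1$. This gives
$$\frac\pi2\,\mathbb E[\operatorname{sign}R_k\mid y=+]=\kappa^{-k}\varphi_k,$$
which is (3). The ratios $\varphi_{j+1}/(\kappa\varphi_j)$ are smaller than one and tend to $\rho$. So (3) increases strictly to $1/2$.

Now let $\alpha\ge2/3$, so that $\kappa\le1/2$. Let $\mu_j^\pm$ be the law of $\Psi_j$ given $y=\pm$. Swapping the two coordinates exchanges these laws. We show by induction that $\mu_j^+\ge\mu_j^-$ on $\Omega=\{\psi_+>\psi_-\}$. This is clear for $j=0$.

In logarithmic coordinates $u$, the transition density of (2) is
$$\mathsf k(\psi,u)=g(u_+-s_+)\,g(u_--s_-),\qquad s_\pm=\kappa^{-1}\log(\psi P)_\pm,$$
where $g$ is the density of $\log X$. On $\Omega$ we have $s_+>s_-$. Write $\bar u$ for the swap of $u$. By (F5), $\mathsf k(\psi,u)\ge \mathsf k(\psi,\bar u)$ whenever $\psi\in\Omega$ and $u_+>u_-$. The density of $\mu^+_{j+1}-\mu^-_{j+1}$ at such a point $u$ is
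$$\int_\Omega\big(\mathsf k(\psi,u)-\mathsf k(\psi,\bar u)\big)\,(\mu_j^+-\mu_j^-)(d\psi)\ge0 .$$
Thus $\operatorname{sign}R_k$ is a Bayes rule, and (3) equals $e_k$. ∎

### 5.6. Proof of Theorem 4

For $0<\tau\le1/4$, let $x^\tau_j=y_j\sigma(\theta_j/\tau)$ and $w(\tau)=\sum_j\theta_j\sigma(\theta_j/\tau)$. Comparison with integrals gives
$$w(\tau)\asymp\sum_{\theta_j>\tau/2}\theta_j\asymp m(\tau\vee\theta_N)^{-\kappa}.$$
Given a number $T\ge\log N$, put $\tau'=T/(p\rho\,w(\tau))$. Conditionally on $y_i$, the pairs $(A_{ij},y_j)$ for $j\ne i$ are independent, and $\mathbb E[A_{ij}y_j\mid y_i]=p\rho\,\theta_i\theta_jy_i$. By Bernstein's inequality, with probability at least $1-1/N$, for all $i$,
$$\Big|\frac{(Ax^\tau)_i}T-\frac{y_i\theta_i}{\tau'}\Big|\le C\sqrt{\frac{\log N}T}\Big(1+\frac{\theta_i}{\tau'}\Big),\qquad \frac1T\sum_{\theta_j>\tau/2}A_{ij}\le C\Big(1+\frac{\theta_i}{\tau'}\Big).\tag{21}$$

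Call a vector $z$ *$(\tau,\epsilon)$-accurate* if $|z_i-y_i\theta_i/\tau|\le\epsilon(1+\theta_i/\tau)$ for all $i$. For $\epsilon\le1/4$, this implies
$$|\sigma(z_i)-x_i^\tau|\le5\epsilon\,\mathbf 1\{\tau/2<\theta_i<4\tau\}.\tag{22}$$
By (21), the vector $A\sigma(z)/T$ is then $(\tau',\epsilon')$-accurate, with $\epsilon'=C(\epsilon+\sqrt{\log N/T})$.

*First layer.* Since $\kappa t<1$, there is a small $c_0>0$ such that w.h.p. the eigenvalues of $A/\Lambda$ are within $N^{-c_0}$ of $1,\rho,0,\dots,0$, and a unit second eigenvector $v$ is within $N^{-c_0}$ of $(y_i\theta_i)_i/\|\theta\|$. For a fixed integer $n>1+1/c_0$, apply the filter
$$\|\theta\|\log N\,(A/\Lambda)^n(I-A/\Lambda)$$
to the Gaussian input $x^{(0)}$.

The variable $g=\langle v,x^{(0)}\rangle$ is standard normal and independent of $(A,y)$. Condition on it. Since the network is odd, we may assume that $g>0$. The filter output is $(y_i\theta_i/\tau_0)_i+e$, where
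$$1/\tau_0=\rho^n(1-\rho)g\log N,\qquad\|e\|\le\sqrt m\,N^{-c_0+o(1)}.$$
W.h.p. $(\log N)^{-2}\le\tau_0\le1/4$. Only $mN^{o(1)}$ nodes have $\theta_i>\tau_0/2$, and any other node has nonzero output only if $|e_i|>1/2$. Hence $\|x^{(1)}-x^{\tau_0}\|_1\le mN^{-c_0+o(1)}$.

*Second layer.* Use the filter $A/T$ with $T=mN^{-c_0/2}$. By (21) and the last bound, for small $c_0$ its output is $(\tau_1,N^{-c_0/3})$-accurate, with $\tau_1\le1/4$.

*Remaining layers.* Use the filter $A/\sqrt d$. Since $d\asymp m\theta_N^{1-\kappa}$, the thresholds satisfy
$$\tau'/\theta_N\le d^{-1/3}\max(1,\tau/\theta_N)^\kappa .$$
After $L=O(1+\log(\log N/\log d))$ layers, the threshold is below $\theta_N/4$ and stays there. Given $g$, the thresholds are deterministic, so (21) holds at all layers w.h.p.

The accuracy parameter never exceeds $C^L(N^{-c_0/3}+d^{-1/4}\sqrt{\log N})$. As $L=O(\log\log N)$, this is $o(1)$ when $d\ge(\log N)^{C_0}$ with $C_0$ large. At the last layer every $\theta_i$ is at least $4\tau$, so (22) shows that the output is exactly $y$. ∎
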